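\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Mult}{Mult}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{Cyclic total variation under the uniform multinomial:\\
a short proof of the variance and ridge expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two-term expansion, due to Bani\'c
and Elezovi\'c, of the variance of the cyclic total variation of a uniform
multinomial histogram with $n$ bins and $N$ observations. The remainder is
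$O(n^2/N)$, with an absolute constant, for $3\le n\le N$. Their ridge expansion
for the linear statistic and its local optimizer $K_0$ follow directly. The proof
rests on a lattice form of Price's identity, which treats adjacent and disjoint
edges together and reduces all the constants to beta integrals and two elementary
quadratures. It needs no Edgeworth expansion, singular kernel or binomial mixing.
Global localization of the linear mode is not proved.
\end{abstract}

\section{Introduction}

Parts~2 and~5 of the series of Bani\'c and Elezovi\'c \cite{p2,p5} determine the
asymptotic variance of the linear and the cyclic discrete total variation,
\[
 d=\sum_{j=1}^{n-1}|D_j|,\qquad d^c=\sum_{j=1}^{n}|D_j|,\qquad
 D_j=X_{j+1}-X_j,\quad X_{n+1}:=X_1,
\]
of a histogram $X\sim\Mult(N;1/n,\dots,1/n)$. The answer involves the constants
\begin{gather*}
 A=1-\frac2\pi,\qquad B=\frac16+\frac{\sqrt3-2}{\pi},\qquad
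 a_*=-\frac{2\sqrt3}{9\pi},\qquad \beta_1=\frac{8\sqrt3-9}{18\pi},\\
 \sigma_\infty^2=2A+4B,\qquad C_1=2A+8B,\qquad K_0=C_1/\beta_1=16.0429\ldots
\end{gather*}
The main result of \cite{p5} has a cyclic and a linear half. For fixed $n\ge3$,
$\Var(d^c)=\sigma_\infty^2N-\beta_1n+O(1/N)$
\cite[Theorems~3.1, 3.3 and Corollary~3.4]{p5}. On the ridge
$n=\lfloor x\sqrt N\rfloor$, uniformly for $x$ in compact subsets of $(0,\infty)$,
\[
 \frac{\Var(d)}N=\sigma_\infty^2-\frac1{\sqrt N}\Bigl(\frac{C_1}x+\beta_1x\Bigr)
 +o(N^{-1/2}),
\]
so a maximizing number of bins that stays on the ridge is asymptotic to
$\sqrt{K_0N}$ \cite[Theorem~4.10]{p5}. \emph{This paper proves both halves from
first principles}, by way of the single estimate
\[
 \Var(d^c)=\sigma_\infty^2N-\beta_1n+O(n^2/N),\qquad 3\le n\le N .
\]

The variance is a combination of a per-edge, an adjacent and a disjoint block.
In the earlier proof, the leading terms come from the central limit theorem and
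Nabeya's formula \cite{nabeya}. The hard step is the constant $a_*$ in the
adjacent block, which \cite{p5} imports from \cite[Theorem~5.3]{p2}. Its
derivation takes more than twenty pages \cite[\S\S5--6]{p2}. One conditions on the
three-bin total, proves an Edgeworth expansion with bounds on the derivatives of
the remainder, pairs it with finite-part kernels, and evaluates a smooth and a
lattice correction separately. Uniformity on the ridge then requires three
further lemmas and an appendix in \cite{p5}.

Here we apply Taylor's formula in a correlation parameter \emph{before} making
any approximation. Two derivatives in that parameter amount to a second
difference in each of the two edge variables, and the second difference of
$|\cdot|$ is a point mass. The absolute values therefore disappear exactly. What
is left is the integral of a polynomial whose leading terms can be integrated in
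closed form, and one calculation yields both $B$ and $a_*$.

For Gaussian vectors this device is Price's theorem \cite{price}, which
\cite{p2} uses in that setting. The closest lattice argument is the second proof
of the disjoint constant for $n\ge5$ in \cite[\S4.4]{p2}, where an algebraic
factor cancels the singularity of the Fourier kernel. Our observation is that the
adjacent pair admits the same cancellation once the parameter is allowed to be
complex. The three-block decomposition, the cyclic--linear identity and the values
of all the constants are due to Bani\'c and Elezovi\'c. Everything we use is
proved below, apart from textbook analysis.

\section{Preliminaries and exact structure}

Throughout, $3\le n\le N$, $p=1/n$ and $\lambda=Np\ge1$. Implied constants are
absolute unless stated otherwise, and $c$ denotes a positive absolute constant
that may change from one occurrence to the next.

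\subsection{The three blocks}

\begin{lemma}[Decomposition and transfer \cite{p2,p5}]\label{lem:blocks}
With the last term of \eqref{eq:blocks} omitted when $n=3$,
\begin{align}
 \Var(d^c)&=n\Var(|D_1|)+2n\Cov(|D_1|,|D_2|)+n(n-3)\Cov(|D_1|,|D_3|),
 \label{eq:blocks}\\
 \Var(d)&=(1-2p)\Var(d^c)+\Var(|D_1|).\label{eq:transfer}
\end{align}
\end{lemma}

\begin{proof}
Each edge shares a bin with two edges and is disjoint from the other $n-3$.
Since the law of $X$ is invariant under permutations of the bins, this gives
\eqref{eq:blocks}. By rotation, $\Cov(d^c,|D_n|)=p\Var(d^c)$, and expanding the
variance of $d=d^c-|D_n|$ gives \eqref{eq:transfer}.
\end{proof}

\subsection{One identity for both covariances}

For $(s,t)\in[-\pi,\pi]^2$ put
\[
 u=2\sin\frac s2,\qquad v=2\sin\frac t2,\qquad w=\frac{s+t}2,\qquad
 \Phi(z)=1-p(u^2+v^2+zuv),
\]
and let $\langle\,\cdot\,\rangle$ denote the average over this square. Since
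\begin{equation}\label{eq:trig}
 u^2=2-e^{is}-e^{-is},\qquad -uve^{iw}=(1-e^{is})(1-e^{it}),
\end{equation}
we have
\begin{equation}\label{eq:cf}
\begin{aligned}
 \Phi(e^{iw})&=1-3p+p\,(e^{-is}+e^{i(s+t)}+e^{-it}),\\
 \Phi(0)&=1-4p+p\,(e^{-is}+e^{is}+e^{-it}+e^{it}),\\
 \Phi(-puv)&=(1-pu^2)(1-pv^2).
\end{aligned}
\end{equation}
The observations are independent, so the $N$th powers of these three functions
are the characteristic functions of $(D_1,-D_2)$, of $(D_1,D_3)$ when $n\ge4$, and
of two independent copies of $D_1$.

Let $\chi=1$ refer to the adjacent pair and $\chi=0$ to the disjoint pair; in the
latter case we always assume $n\ge4$. Write $V_1=\Cov(|D_1|,|D_2|)$,
$V_0=\Cov(|D_1|,|D_3|)$, and
\[
 z_0=-puv,\quad z_1=\chi e^{iw},\quad
 T=\int_{z_0}^{z_1}(z_1-z)\,\Phi(z)^{N-2}\,dz,\quad
 q=\bigl\langle(1-pu^2)^{N-1}\bigr\rangle .
\]

\begin{lemma}[Lattice Price identity]\label{lem:price}
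For $\chi\in\{0,1\}$,
\begin{equation}\label{eq:price}
 V_\chi=(\chi-4p)\,\lambda q^2+J_\chi,\qquad
 J_\chi:=4N(N-1)p^2\langle T\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Define a linear functional on trigonometric polynomials by
$\Lambda(e^{i(js+kt)})=|j||k|$. Then
$V_\chi=\Lambda\bigl(\Phi(z_1)^N-\Phi(z_0)^N\bigr)$. The second difference
$|j+1|-2|j|+|j-1|$ equals $2$ at $j=0$ and vanishes at all other integers. Hence,
for every trigonometric polynomial $P$,
\begin{equation}\label{eq:Lambda}
 \Lambda(u^2v^2P)=4\langle P\rangle .
\end{equation}
Taylor's formula in $z$ and \eqref{eq:trig} give
\begin{align*}
 \Phi(z_1)^N-\Phi(z_0)^N
 ={}&\lambda\bigl[\chi(1-e^{is})(1-e^{it})-pu^2v^2\bigr]\Phi(z_0)^{N-1}\\
 &+N(N-1)p^2u^2v^2\,T.
\end{align*}
Both $\Lambda$ and $\Phi(z_0)$ are invariant under $s\mapsto-s$ and under
$t\mapsto-t$. When applying $\Lambda$ to the first term, we may therefore replace
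$1-e^{is}$ and $1-e^{it}$ by their even parts $u^2/2$ and $v^2/2$. By
\eqref{eq:Lambda}, that term contributes $(\chi-4p)\lambda q^2$. Finally,
\begin{equation}\label{eq:T}
 T=(z_1-z_0)^2\int_0^1(1-r)\bigl[(1-r)\Phi(z_0)+r\Phi(z_1)\bigr]^{N-2}dr
\end{equation}
is a trigonometric polynomial by \eqref{eq:trig} and \eqref{eq:cf}, so
\eqref{eq:Lambda} applies to the second term as well.
\end{proof}

\section{Uniform cyclic variance}

It remains to evaluate $q$, the per-edge variance and $J_\chi$. In each case we
integrate in the variables $u,v$, in which $1-\Phi(r)$ is exactly a quadratic
form.

\subsection{The per-edge block}

\begin{lemma}[One edge]\label{lem:edge}
We have
\[
 \lambda q^2=\frac1{4\pi}+O(\lambda^{-1}),\qquad
 \Var(|D_1|)=2A\lambda+\frac1{2\pi}-\frac p\pi+O(\lambda^{-1}).
\]
\end{lemma}

\begin{proof}
Write $D_1=\xi_1+\dots+\xi_N$, where the $\xi_k$ are independent, equal $\pm1$
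with probability $p$ each, and vanish otherwise. Let $S=D_1-\xi_N$. From
$|D_1|=\sum_k\xi_k\sgn D_1$ and Fourier inversion,
\begin{align*}
 \E|D_1|&=\lambda\E[\sgn(S+1)-\sgn(S-1)]\\
 &=\lambda\bigl[2\Pr(S=0)+\Pr(|S|=1)\bigr]
 =\lambda\bigl\langle(4-u^2)(1-pu^2)^{N-1}\bigr\rangle .
\end{align*}
(Other forms of this mean are in \cite[Theorem~3.2]{p1} and \cite[\S\S3--4]{sparse}.)

In this average and in $q$, the range $|u|>1$ contributes $O(e^{-c\lambda})$,
because $|1-pu^2|\le1-p$ there. On $|u|\le1$ substitute
$ds=(1+u^2/8+O(u^4))\,du$. Then extend the range to $pu^2\le1$, where
$0\le(1-pu^2)^{N-1}\le e^{-\lambda u^2/2}$; this again costs $O(e^{-c\lambda})$.
The beta integral and Stirling's formula give
\[
 I:=\int_{pu^2\le1}(1-pu^2)^{N-1}du
 =\sqrt{\frac\pi p}\,\frac{\Gamma(N)}{\Gamma(N+\frac12)}
 =\sqrt{\frac\pi\lambda}\Bigl(1+\frac p{8\lambda}+O(\lambda^{-2})\Bigr).
\]
Inserting the weight $u^2$ multiplies $I$ by $1/(2\lambda+p)$, and inserting
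$u^4$ multiplies it by $O(\lambda^{-2})$. Therefore
\[
 q=\frac I{2\pi}\bigl(1+O(\lambda^{-1})\bigr),\qquad
 \E|D_1|=\frac{2\lambda I}\pi\Bigl(1-\frac1{16\lambda}+O(\lambda^{-2})\Bigr).
\]
Square both formulas and use $\E D_1^2=2\lambda$.
\end{proof}

\subsection{The adjacent and disjoint blocks}

\begin{lemma}[Two edges]\label{lem:pair}
We have
\[
 J_0=O(p^2\lambda^{-1}),\qquad
 J_1=2B\lambda+\frac1{4\pi}+a_*+O(\lambda^{-1}).
\]
\end{lemma}

\begin{proof}
Put $R=\sqrt{u^2+v^2}$, and note that $(N-2)p\ge\lambda/3$.

\medskip
\emph{The region $R>1$.} Here $\max(u^2,v^2)>1/2$, so $|\Phi(z_0)|\le1-p/2$. By
\eqref{eq:cf}, $\Phi(z_1)$ is the mean of $n$ numbers of modulus one. If two of
them have ratio $e^{i\alpha}$ with $|\alpha|\le\pi$, the triangle inequality gives
\[
 |\Phi(z_1)|\le1-2p+2p\cos(\alpha/2)\le1-cp\alpha^2 .
\]
We can take for $\alpha$ either coordinate of $\theta=(2s+t,s+2t)$ if $\chi=1$,
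and of $\theta=(2s,2t)$ if $\chi=0$, reduced modulo $2\pi$ to $[-\pi,\pi]^2$.
Since $|\theta|$ is bounded, for $0\le r\le1$ we get
\[
 |(1-r)\Phi(z_0)+r\Phi(z_1)|\le1-\tfrac12p(1-r)-cpr|\theta|^2
 \le e^{-cp(1-r+|\theta|^2)}.
\]
A nonsingular integer matrix preserves the uniform measure on the torus, so
$\theta$ is uniformly distributed when $(s,t)$ is. By \eqref{eq:T} and
$|z_1-z_0|\le\chi+4p$, this region contributes to $J_\chi$ at most a constant
times
\[
 (\chi+p)^2\lambda^2\int_0^1(1-r)e^{-c\lambda(1-r)}dr
 \int_{\mathbb R^2}e^{-c\lambda|\theta|^2}d\theta
 =O\bigl((\chi+p)^2\lambda^{-1}\bigr).
\]

\medskip
\emph{The region $R\le1$.} Here $ds\,dt=(1+R^2/8+O(R^4))\,du\,dv$. Put
$f(z)=\Phi(z)^{N-2}$ and $G=e^{-\lambda R^2/12}$. For complex $|z|\le3/2$ we have
$|\Phi(z)|\le1-pR^2/4$, hence $|f(z)|\le G$. By Cauchy's estimate, each derivative
of $f$ of fixed order is $O(G)$ on $|z|\le1$. Since
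$\iint R^4G\,du\,dv=O(\lambda^{-3})$, an error $O(R^4G)$ in $T$ produces an error
$O(\lambda^{-1})$ in $J_\chi$. For $\chi=0$ we have
$T=O(z_0^2G)=O(p^2R^4G)$, which proves the first claim.

Now let $\chi=1$. By \eqref{eq:price}, $J_1$ is real, so only $\re T$ matters.
Fix $u,v$ and regard $T$ as a polynomial in the two endpoints $z_0,z_1$. Its
coefficients are real, and its derivatives of order at most four are $O(G)$ on the
closed unit bidisc. At $(z_0,z_1)=(0,1)$,
\[
 \partial_{z_0}T=-f(0),\qquad \partial_{z_1}T=\int_0^1f(r)\,dr,\qquad
 \partial_{z_1}^2T=f(1).
\]
Expand about this point through degree three. The increments are the real number
$z_0=O(R^2)$ and $\zeta=e^{iw}-1=O(R)$. We have
\[
 \re\zeta=-\tfrac18(u+v)^2+O(R^4),\qquad
 \tfrac12\re\zeta^2=-\tfrac18(u+v)^2+O(R^4).
\]
Every monomial other than $1,z_0,\zeta,\zeta^2$ has real part $O(R^4)$; for
$z_0\zeta$ and $\zeta^3$ this follows from $\re\zeta=O(R^2)$. Consequently
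\begin{equation}\label{eq:ReT}
\begin{split}
 \re T={}&\int_0^1(1-r)f(r)\,dr
 -\frac{(u+v)^2}8\Bigl(\int_0^1f(r)\,dr+f(1)\Bigr)\\
 &+puv\,f(0)+O(R^4G).
\end{split}
\end{equation}
The term $puv\,f(0)$ is odd in $u$ and integrates to zero.

\medskip
\emph{Evaluation.} For $0\le r\le1$ set $x=\frac12\sqrt{2+r}\,(u+v)$ and
$y=\frac12\sqrt{2-r}\,(u-v)$. Then
\[
 f(r)=\bigl(1-p(x^2+y^2)\bigr)^{N-2},\qquad
 du\,dv=\frac{2\,dx\,dy}{\sqrt{4-r^2}} .
\]
Enlarge the disc $R\le1$ to the region $p(x^2+y^2)\le1$. On that region
$0\le f(r)\le G$, so the enlargement costs $O(e^{-c\lambda})$. In polar
coordinates, the integrals of $1$, $x^2$ and $y^2$ against
$N(N-1)p^2f(r)\,dx\,dy$ are exactly $\pi\lambda$, $\pi/2$ and $\pi/2$. Hence the
integrals of $1$, $R^2$ and $(u+v)^2$ against $N(N-1)p^2f(r)\,du\,dv$ are
\[
 \frac{2\pi\lambda}{(4-r^2)^{1/2}},\qquad
 \frac{8\pi}{(4-r^2)^{3/2}},\qquad
 \frac{4\pi(2-r)}{(4-r^2)^{3/2}} .
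\]
Recall that $J_1=\pi^{-2}N(N-1)p^2\iint\re T\,ds\,dt$. Inserting \eqref{eq:ReT}
and the Jacobian $1+R^2/8+O(R^4)$, we obtain
\[
 J_1=\frac{2\lambda}\pi\int_0^1\frac{1-r}{\sqrt{4-r^2}}\,dr
 +\frac1{2\pi}\int_0^1\frac{2(1-r)-(2-r)}{(4-r^2)^{3/2}}\,dr
 -\frac1{6\sqrt3\,\pi}+O(\lambda^{-1}).
\]
The first integral is $\pi/6+\sqrt3-2=\pi B$. The second has numerator $-r$ and
equals $\frac12-\frac1{\sqrt3}$. The constant term is therefore
$\frac1{4\pi}-\frac2{3\sqrt3\,\pi}=\frac1{4\pi}+a_*$.
\end{proof}

\subsection{The two-term expansion}

\begin{theorem}[Cyclic variance]\label{thm:cyclic}
Under the uniform multinomial law, for $3\le n\le N$ and with an absolute implied
constant,
\[
 \Var(d^c)=\sigma_\infty^2N-\beta_1n+O(n^2/N).
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:price}, \ref{lem:edge} and~\ref{lem:pair} give
\begin{align*}
 \Var(|D_1|)&=2A\lambda+\frac1{2\pi}-\frac p\pi+O(n/N),\\
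 \Cov(|D_1|,|D_2|)&=2B\lambda+\frac1{2\pi}+a_*-\frac p\pi+O(n/N),\\
 \Cov(|D_1|,|D_3|)&=-\frac p\pi+O(1/N)\qquad(n\ge4).
\end{align*}
Substitute these in \eqref{eq:blocks}. The terms in $\lambda$ sum to $(2A+4B)N$,
and the errors to $O(n^2/N)$. The term $-p/\pi$ occurs once for each of the $n^2$
ordered pairs of edges, so the remaining terms sum to
\[
 \frac{3n}{2\pi}+2na_*-\frac n\pi=-\beta_1n.\qedhere
\]
\end{proof}

For fixed $n\ge3$ this is the cyclic half of the result of \cite{p5}, including
the boundary cases $n=3,4$.

\section{Linear mode and ridge control}

Write $\sigma^2(n,N)=\Var(d)/N$ and $F(x)=C_1/x+\beta_1x$. Since
Theorem~\ref{thm:cyclic} is already uniform in $n$, the ridge needs no further
block estimates.

\begin{theorem}[Ridge expansion and mode constant]\label{thm:ridge}
Under the uniform multinomial law, as $N\to\infty$,
\begin{equation}\label{eq:ridge}
 \sigma^2(\lfloor x\sqrt N\rfloor,N)
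 =\sigma_\infty^2-\frac{F(x)}{\sqrt N}+O(N^{-1})
\end{equation}
uniformly for $x$ in any compact subset of $(0,\infty)$, with an implied constant
depending on that subset. Moreover, there is an absolute $\varepsilon>0$ such
that, if $n_N$ maximizes $\sigma^2(n,N)$ over $3\le n\le\varepsilon N$, then
$n_N^2/N\to K_0$. In particular, this limit holds for every sequence of global
maximizers for which $n_N/\sqrt N$ stays in a compact subset of $(0,\infty)$.
\end{theorem}

\begin{proof}
Insert Theorem~\ref{thm:cyclic} and Lemma~\ref{lem:edge} into
\eqref{eq:transfer}, and use $2\sigma_\infty^2-2A=C_1$. For $3\le n\le N$ and
$y=n/\sqrt N$ this gives
\begin{equation}\label{eq:profile}
 \sqrt N\bigl(\sigma_\infty^2-\sigma^2(n,N)\bigr)
 =F(y)+O(N^{-1/2})+O(yn/N).
\end{equation}
For $n=\lfloor x\sqrt N\rfloor$ we have $y=x+O(N^{-1/2})$, and \eqref{eq:ridge}
follows.

Choose $\varepsilon\in(0,1]$ so small that the last error in \eqref{eq:profile}
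has modulus at most $\beta_1y/2\le F(y)/2$ whenever $n\le\varepsilon N$. Put
$y_N=n_N/\sqrt N$ and $x_0=\sqrt{K_0}$. Comparing $n_N$ with
$\lfloor x_0\sqrt N\rfloor$ shows that $F(y_N)/2\le F(x_0)+o(1)$, so $y_N$ is
bounded. Both errors in \eqref{eq:profile} are then $o(1)$ at $n=n_N$, and the same
comparison gives $F(y_N)\le F(x_0)+o(1)$. Since
$F(y)-F(x_0)=\beta_1(y-x_0)^2/y$, we conclude that $y_N\to x_0$.
\end{proof}

\begin{remark}[Status of the results]
Theorems~\ref{thm:cyclic} and~\ref{thm:ridge} are unconditional, and they contain
Theorems~3.1, 3.3, 4.10 and Corollary~3.4 of \cite{p5}. They do not exclude a
global maximizer with $n>\varepsilon N$. The conditional second-order coefficient
$\gamma_c(n)$ and the non-uniform statistics of \cite{p5} are not treated here.
\end{remark}

\section{Conclusion}

An adjacent pair of edges, a disjoint pair and an independent pair correspond to
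three values of the parameter in the affine function $\Phi$. Taylor's formula
between these values removes the absolute values, and Lemma~\ref{lem:pair}
evaluates what remains, uniformly for $3\le n\le N$. This replaces the lattice
Edgeworth analysis behind $a_*$, the Gaussian computation of the leading term, and
the separate uniform estimates on the ridge.

\begin{thebibliography}{9}

\bibitem{p1} N.~Bani\'c and N.~Elezovi\'c,
\emph{Discrete total variation under the multinomial, Part~1: expectation under
the uniform null}, arXiv:2610.13366 (2026).

\bibitem{p2} N.~Bani\'c and N.~Elezovi\'c,
\emph{Discrete total variation under the multinomial, Part~2: variance under the
uniform null}, arXiv:2610.17046 (2026).

\bibitem{p5} N.~Bani\'c and N.~Elezovi\'c,
\emph{Discrete total variation under the multinomial, Part~5: cyclic total
variation}, arXiv:2611.14735 (2026).

\bibitem{sparse} N.~Elezovi\'c,
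\emph{Exact moments of discrete total variation in sparse multinomial
histograms}, arXiv:2612.39104 (2026).

\bibitem{nabeya} S.~Nabeya,
\emph{Absolute moments in 2-dimensional normal distribution},
Ann. Inst. Statist. Math. \textbf{3} (1951), 2--6.

\bibitem{price} R.~Price,
\emph{A useful theorem for nonlinear devices having Gaussian inputs},
IRE Trans. Inform. Theory \textbf{4} (1958), 69--72.

\end{thebibliography}

\end{document}
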